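# Sharp Approximation Factors for General Reinforcement Learning in Compact Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general reinforcement learning when the true environment lies in one of $N$ known balls of radius $\rho$ in the value pseudo-metric. For deterministic policies with discount factor $\gamma$, a sample-complexity bound in terms of $N$ exists at accuracies above $(2+\min\{4,2/(1-\gamma)\})\rho$, and in general not below. This threshold is $6\rho$ for every $\gamma\ge 1/2$. The counter-example has two actions and disproves the factor $2$ stated by Lattimore, Hutter and Sunehag. For stochastic policies the threshold is $4\rho$. Above it, for small accuracy $\epsilon$ and large $N$, the minimax sample-complexity is $\tilde\Theta\big(N/(\epsilon(\epsilon-4\rho)(1-\gamma)^3)\big)$.

**Contents.** 1 Introduction · 2 Notation · 3 Deterministic Case · 4 Stochastic Case · 5 Lower Bound for Deterministic Policies · 6 Lower Bound for Stochastic Policies · 7 Conclusions · References · A Technical Results · B Table of Notation

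## 1 Introduction

In general reinforcement learning an agent has a single unbroken interaction with an environment whose responses may depend on everything that has happened so far. Its sample-complexity bounds, with high probability, the number of time-steps at which its value is more than $\epsilon$ below optimal. Lattimore, Hutter and Sunehag (2013), henceforth LHS, showed that their algorithm MERL learns any class of $N$ environments with sample-complexity $\tilde O(N/(\epsilon^2(1-\gamma)^3))$.

For infinite classes LHS introduced the pseudo-metric
$$d(\nu,\nu'):=\sup_{h,\pi}|V^\pi_\nu(h)-V^\pi_{\nu'}(h)|.$$
Their Theorem 6 states, with a proof sketch, that the same bound holds at accuracy $2\rho$ for a compact class covered by $N$ $\rho$-balls. The factor matters because the bound is linear in $N$. If covering numbers grow like $\rho^{-D}$, then a factor $c$ enters the bound as $c^D$.

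We determine the best possible factor. For deterministic policies, which are the policies of LHS, it is
$$c_\gamma:=2+\min\Big\{4,\ \frac{2}{1-\gamma}\Big\}\in(4,6].$$
The main result is the lower bound (Theorem 7). For each $c<c_\gamma$ we construct finitely many balls of radius $\rho$ on which every deterministic policy can be forced to be more than $c\rho$-suboptimal on a set of time-steps of positive upper density. Hence Theorem 6 of LHS is false for every $\gamma\in(0,1)$, whether the size of a ball means its radius ($c=2$) or its diameter ($c=4$). No other deterministic algorithm satisfies it either. Their qualitative conclusion survives, since for any $c>c_\gamma$ a variant of MERL achieves the rate of the finite case (Theorem 1).

For stochastic policies the best factor is $4$, so randomisation helps at every discount. Above this threshold the minimax sample-complexity is
$$\tilde\Theta\left(\frac{N}{\epsilon\,(\epsilon-4\rho)\,(1-\gamma)^3}\right)$$
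(Theorems 5 and 10). The lower bound requires $\epsilon(1-\gamma)$ to be below a constant and $N$ to be above a constant multiple of $\epsilon/(\epsilon-4\rho)$. The margin $\epsilon-4\rho$ appears only to the first power.

The separation comes from time-consistency. At any one history there is a good compromise between the balls that the agent cannot rule out. A deterministic policy cannot make such a compromise at all histories at once. Nor can it discover which ball is correct, because the environment can be tailored to the actions it will take.

**Related work.** Lattimore and Hutter (2014) give a Bayesian algorithm with minimax sample-complexity when the true environment is one of the given models. Sunehag and Hutter (2012) treat compact classes asymptotically. We know of no earlier lower bound on the factor for the pseudo-metric of LHS.

The closest result is by Szita and Szepesvári (2011), who show that agnostic KWIK prediction with a finite class must double the approximation error. Our factor $4$ is the analogue for control, while the larger deterministic factor is specific to sequential decisions. In density estimation the best factor is $3$ for proper learners and $2$ for improper ones (Bousquet, Kane and Moran, 2019). As in that work, our smaller factor comes from convexity and the minimax theorem. Amortila, Jiang and Szepesvári (2023) find optimal factors for off-policy value estimation and raise the question for online exploration. Du, Yang and Wang (2024) give tight orders for misspecified $Q$-functions in episodic problems.

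Elimination by pairwise disagreement is taken from Diuk, Li and Leffler (2009) and LHS. Giving each candidate a budget, which avoids a union bound, is reminiscent of Assadi and Wang (2020). The deterministic counter-example uses potential-based shaping (Ng, Harada and Russell, 1999) to hide information. The stochastic one uses the change of measure of Auer et al. (2002) and geometric waiting times like those of Lattimore and Hutter (2012).

## 2 Notation

**General.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\mathbb 1[\cdot]$ for an indicator. The discount factor is $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$. The confidence parameter $\delta$ lies in $(0,1)$. The letter $C\ge1$ denotes a universal constant that may change between statements.

**Environments and policies.** Actions, observations and rewards come from finite sets, with rewards in $[0,1]$. A history $h_t$ is a sequence of $t$ action/observation/reward triples. An environment assigns a law for the next observation and reward to every history and action. A stochastic policy assigns a law for the next action to every history. A deterministic policy assigns an action $\pi(h)$.

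The return is $R_t:=\sum_{k\ge0}\gamma^k r_{t+k+1}$. The value $V^\pi_\nu(h_t)$ is its expectation when $\pi$ and $\nu$ are run from $h_t$. (Starting the return with $r_t$ would multiply all distances and gaps by $\gamma$, leaving the factors unchanged.) Each $\nu$ has a deterministic policy that is optimal at all histories, with value $V^*_\nu$. Put
$$\operatorname{gap}^\pi_\nu(h):=V^*_\nu(h)-V^\pi_\nu(h).$$
A stochastic policy is a mixture of deterministic ones, so $d$ is the same for both kinds. Clearly
$$|\operatorname{gap}^\pi_\mu(h)-\operatorname{gap}^\pi_\nu(h)|\le 2d(\mu,\nu).\tag{1}$$

**Sample-complexity.** Time $t$ is an *error* if $\operatorname{gap}^\pi_\mu(h_t)>\epsilon$, and $L$ is the number of errors. A policy has sample-complexity at most $\Lambda$ on a class $\mathcal M$ if $P_{\mu,\pi}\{L>\Lambda\}\le\delta$ for all $\mu\in\mathcal M$.

Let $\Lambda_{\rm det}(N,\rho,\epsilon,\delta)$ be the least $\Lambda\le\infty$ such that every class covered by $N$ closed balls of radius $\rho$ admits such a deterministic policy. Define $\Lambda_{\rm sto}$ likewise for stochastic policies. By Lemma 11, neither quantity changes if only finite classes are allowed. In particular, all our lower bounds are witnessed by compact classes.

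**Probabilities.** We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15). If $(\mathcal G_k)$ is a filtration, $E_k\in\mathcal G_k$ and $p_k=P(E_k\mid\mathcal G_{k-1})$, then $\sum_{k\le n}\mathbb 1[E_k]/\sum_{k\le n}p_k\to1$ almost surely on $\{\sum_kp_k=\infty\}$.

## 3 Deterministic Case

Let $\nu_1,\dots,\nu_N$ be the centres, let $\pi_k$ be optimal for $\nu_k$, and write $V_i^k:=V^{\pi_k}_{\nu_i}$. The algorithm keeps a set $S$ of surviving indices. The disagreement that the radius cannot explain is
$$g_S(h):=\max_{i,j,k\in S}\big(V_i^k(h)-V_j^k(h)\big)-2\rho.$$
When this exceeds a slack $\eta$, the algorithm tests the two centres responsible. The test is cut short if a much larger disagreement appears.

**Algorithm 1.** Set $\lambda:=1+4\rho/\eta$, $m:=\lceil2H\log(8\lambda)\rceil$ and $b:=\log(2/\delta)$. Start with $S=[N]$ and scores $Z_i=0$. Repeat the following, where $h_t$ is the current history and $g:=g_S(h_t)$.

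1. If $g\le\eta$, *exploit* by playing $\pi_k(h_t)$ for one step. Here $k=\min S$ if $\gamma\ge1/2$, and otherwise $k$ maximises $V_k^k(h_t)$ over $S$.
2. If $g>\eta$, run a *phase of size* $g$, with $(i,j,k)$ attaining the maximum.
   - Follow $\pi_k$ until the first $\tau>t$ with $g_S(h_\tau)\ge8\lambda g$ or $\tau=t+m$. In the first case the phase is *interrupted*.
   - With $R:=\sum_{s=t}^{\tau-1}\gamma^{s-t}r_{s+1}$, compute
$$\begin{aligned}X_i&:=V_i^k(h_t)-\rho-R-\gamma^{\tau-t}\big(V_i^k(h_\tau)+\rho\big),\\ X_j&:=R+\gamma^{\tau-t}\big(V_j^k(h_\tau)-\rho\big)-V_j^k(h_t)-\rho.\end{aligned}$$
   - For $l\in\{i,j\}$, add $(gX_l-g^2/4)/H^2$ to $Z_l$, and remove $l$ from $S$ if $Z_l\ge b$.

Ties are broken by a fixed rule. If $S$ becomes empty, a fixed action is played forever.

**Analysis.** We bound the squared excess gaps, because Section 4 needs more than a count of errors.

**Theorem 1.** *Let $0\le\rho\le H/4$ and $0<\eta\le H$, and suppose $d(\mu,\nu_\star)\le\rho$ for some index $\star$. With probability at least $1-\delta$, the policy $\pi$ of Algorithm 1 satisfies*
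$$\sum_t\big(\operatorname{gap}^\pi_\mu(h_t)-c_\gamma\rho-2\eta\big)_+^2\le C\lambda^3NH^3\log^2\frac4\delta .$$

There are no errors when $\epsilon\ge H$. Otherwise take $\eta=(\epsilon-c_\gamma\rho)/3$, so that each error adds at least $\eta^2$ to the sum. For $\epsilon\ge c\rho$ with $c>c_\gamma$ this gives
$$\Lambda_{\rm det}(N,\rho,\epsilon,\delta)=O\left(\frac{N}{\epsilon^2(1-\gamma)^3}\log^2\frac4\delta\right),$$
with a constant depending only on $c-c_\gamma$.

Let $g_t$ be the size of the phase starting at $t$. Let $\hat g_t$ be the size of the phase in which the action at $h_t$ is chosen. Each is zero if there is no such phase. Let $\sigma=\sigma(t)\le\infty$ be the first time after $t$ at which an index is removed, and define
$$Y_t:=20\lambda\hat g_t+20\lambda\sum_{t<s<\sigma}\gamma^{s-t}g_s+H\gamma^{\sigma-t},\qquad Q:=4NH^2(b+2).$$
The theorem rests on the next three lemmas.

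**Lemma 2.** *The index $\star$ is removed with probability at most $\delta/2$. On every path, $\sum_tg_t^2\le Q$.*

**Lemma 3.** *If $\star$ has not been removed by time $t$, then $\operatorname{gap}^\pi_\mu(h_t)\le c_\gamma\rho+2\eta+\mathbf E[Y_t\mid h_t]$.*

**Lemma 4.** *On every path, $\sum_tY_t^2\le4000\lambda^2mQ$.*

**Proof of Theorem 1.** If $\star$ is never removed, Lemma 3 and Jensen's inequality bound the sum by $\sum_t\mathbf E[Y_t^2\mid h_t]$. By Lemmas 4 and 12, this is at most $8000\lambda^2mQ\log(4/\delta)$ with probability at least $1-\delta/2$. Now use Lemma 2 and $m\le C\lambda H$. ∎

**Proof of Lemma 2.** In a phase, $V^{\pi_k}_\mu(h_t)=\mathbf E[R+\gamma^{\tau-t}V_\mu^{\pi_k}(h_\tau)\mid h_t]$. So if $\star\in\{i,j\}$, then $\mathbf E[X_\star\mid h_t]\le0$. Given $h_t$, the variable $X_\star$ lies in an interval of length $H+\rho\le5H/4$. By Hoeffding's lemma, $e^{Z_\star}$ is a supermartingale along the phases. It reaches $e^b$ with probability at most $\delta/2$.

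For the second claim, put $g':=g_S(h_\tau)$, computed before any removal. Then
$$X_i+X_j\ge g-\gamma^{\tau-t}(g'+4\rho).$$
Note that $y+4\rho\le\lambda y$ for $y\ge\eta$. If the phase is interrupted, then $g(g'+4\rho)\le\lambda gg'\le g'^2/8$. Otherwise $\gamma^{\tau-t}\le(8\lambda)^{-2}$ and $g'+4\rho\le8\lambda^2g$, so $g\gamma^{\tau-t}(g'+4\rho)\le g^2/8$. The phase therefore changes $H^2\sum_lZ_l$ by at least
$$\tfrac38g^2-\tfrac18g'^2\,\mathbb 1[\text{interrupted}].$$

An interrupted phase with no removal is followed at once by a phase of size $g'$. At most $N$ phases end in a removal, and $g'\le H$. Scores never exceed $b+1$, since $g,X_i,X_j\le H$. Summing over any finite initial sequence of phases gives
$$H^2N(b+1)\ge\tfrac14\sum g^2-\tfrac18(N+1)H^2,$$
which implies the claim. ∎

**Proof of Lemma 3.** Call a time a *switch* if a phase starts or ends there, and let $\tau\le\infty$ be the first switch after $t$. Let $f_t$ be the smallest gap in $\mu$ at $h_t$ among policies that agree with $\pi$ before $\tau$. Then
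$$\operatorname{gap}^\pi_\mu(h_t)=f_t+\mathbf E\big[\gamma^{\tau-t}\operatorname{gap}^\pi_\mu(h_\tau)\mid h_t\big].\tag2$$
For $k\in S$ we have $V_k^\star\le V_k^k$, so
$$V_\star^\star-V_\star^k\le(V_\star^\star-V_k^\star)+(V_k^k-V_\star^k)\le2(g_S+2\rho).$$
By (1), $\operatorname{gap}^{\pi_k}_\mu\le2g_S+6\rho$. There are three cases.

- During a phase, $f_t\le16\lambda\hat g_t+6\rho\le18\lambda\hat g_t$.
- When exploiting with $\gamma\ge1/2$, $f_t\le6\rho+2\eta=c_\gamma\rho+2\eta$.
- When exploiting with $\gamma<1/2$, the index chosen at each step before $\tau$ satisfies $V_\star^k\ge V_k^k-2\rho-\eta\ge V_\star^\star-2\rho-\eta$. So each of these actions loses at most $2\rho+\eta$ in optimal action-value under $\nu_\star$. Continuing with $\pi_\star$ from $\tau$ gives a gap in $\nu_\star$ of at most $H(2\rho+\eta)$. By (1), $f_t\le c_\gamma\rho+2\eta$.

Iterate (2) over the switches up to $\sigma$, and bound the gap at $\sigma$ by $H$. A switch $s\in(t,\sigma)$ that starts a phase contributes at most $18\lambda\gamma^{s-t}g_s$. Any other switch in $(t,\sigma)$ is an exploiting step at the end of a phase, and contributes at most $(6\rho+2\eta)\gamma^{s-t}\le2\lambda\eta\gamma^{s-t}$. Charge this to the phase just ended, whose size exceeds $\eta$. The total is at most $c_\gamma\rho+2\eta+Y_t$. ∎

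**Proof of Lemma 4.** Phases last at most $m$ steps, so $\sum_t\hat g_t^2\le mQ$. There are at most $N$ removals, so $\sum_tH^2\gamma^{2(\sigma(t)-t)}\le NH^3\le mQ$.

For the middle term, split $(t,\sigma)$ into windows $J_q:=(t+qm,t+(q+1)m]\cap(t,\sigma)$, $q\ge0$. If two consecutive phases start in one window, the first was interrupted without a removal, so the second is at least $8$ times as large. Thus $\sum_{J_q}g_s\le\frac87\max_{J_q}g_s$. By Cauchy–Schwarz,
$$\Big(\sum_{t<s<\sigma}\gamma^{s-t}g_s\Big)^2\le\frac{(8/7)^2}{1-\gamma^m}\sum_q\gamma^{qm}\sum_{s\in J_q}g_s^2.$$
For each $q$, a given $s$ lies in $J_q$ for at most $m$ values of $t$. Since $\gamma^m\le1/64$, the sum over $t$ is at most $2mQ$. Hence $\sum_tY_t^2\le3(400+800+1)\lambda^2mQ$. ∎

## 4 Stochastic Case

A Bayes mixture of the environments in a ball has values within $2\rho$ of each of them. Against a known prior, the agent can therefore learn the $N$ mixtures as though they were exact models. The minimax theorem then removes the prior.

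**Theorem 5.** *If $\epsilon=4\rho+\eta<H$ with $\eta>0$, then*
$$\Lambda_{\rm sto}(N,\rho,\epsilon,\delta)\le\frac{CNH^3}{\epsilon\eta}\log^3\frac{2H}{\eta\delta}.$$

We may assume $\rho\ge\epsilon/8$, since enlarging $\rho$ to this value at most halves $\eta$. By Lemma 11 we may assume that $\mathcal M$ is finite. Partition it into at most $N$ non-empty sets $U_i$ of diameter at most $2\rho$. Define
$$x_t:=\big(\operatorname{gap}^\pi_\mu(h_t)-4\rho-\eta/2\big)_+,\qquad \delta_1:=\frac{\delta\eta}{32H},\qquad B_0:=CNH^3\log^2\frac4{\delta_1},\qquad B_1:=\frac{20B_0}\epsilon,$$
with $C$ from Theorem 1. Let $F$ be the event $\sum_tx_t>B_1$.

**Lemma 6.** *For every prior $w$ of full support on $\mathcal M$ there is a deterministic $\pi$ with $\sum_\mu w(\mu)P_{\mu,\pi}(F)\le3\delta_1$.*

**Proof of Theorem 5.** Consider the convex hull of the vectors $(P_{\mu,\pi}(F))_{\mu\in\mathcal M}$ over deterministic $\pi$. Suppose it misses the open convex set $\{v:\max_\mu v_\mu<4\delta_1\}$. A separating hyperplane then gives a prior under which $F$ has probability at least $4\delta_1$ for every $\pi$. A small perturbation to full support contradicts Lemma 6. So there is a finitely supported law $q$ on deterministic policies with $\sum_\pi q(\pi)P_{\mu,\pi}(F)<4\delta_1$ for all $\mu$.

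Let $\bar\pi(a\mid h)$ be the $q$-probability that $\pi(h)=a$, given that $\pi$ is consistent with the actions in $h$. This is Kuhn's conversion of a mixed strategy into a behavioural one. Draw $\pi\sim q$ and run it in $\mu$. The history has law $P_{\mu,\bar\pi}$, and $V_\mu^{\bar\pi}(h_t)=\mathbf E[V^\pi_\mu(h_t)\mid h_t]$. Therefore
$$\operatorname{gap}^{\bar\pi}_\mu(h_t)\le4\rho+\eta/2+\mathbf E\big[x_t\mathbb 1[F^c]\mid h_t\big]+H\,P(F\mid h_t).$$
By Doob's maximal inequality, the last term ever exceeds $\eta/4$ with probability at most $16H\delta_1/\eta=\delta/2$. By Lemma 12, with probability at least $1-\delta/2$,
$$\sum_t\mathbf E\big[x_t\mathbb 1[F^c]\mid h_t\big]\le2B_1\log(4/\delta).$$
When both bounds hold, each error contributes more than $\eta/4$ to this sum. Hence $L\le8B_1\log(4/\delta)/\eta$. ∎

**Proof of Lemma 6.** Let $\xi_i$ be the Bayes mixture of $U_i$ under $w(\cdot\mid U_i)$, defined arbitrarily at impossible histories. Let $\pi$ be Algorithm 1 with centres $\xi_i$, radius $0$, slack $\eta/4$ and confidence $\delta_1$.

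Fix $i$ and draw $\mu\sim w(\cdot\mid U_i)$. The history has law $P_{\xi_i,\pi}$. Put $y_t:=(\operatorname{gap}^\pi_{\xi_i}(h_t)-\eta/2)_+$. By Theorem 1, $\sum_ty_t^2\le B_0$ with probability at least $1-\delta_1$. Define
$$D_t:=V^\pi_{\xi_i}(h_t)-V^\pi_\mu(h_t),\qquad e_t:=\max_{\mu'\in U_i}V^\pi_{\mu'}(h_t)-V^\pi_{\xi_i}(h_t).$$
Values in $\xi_i$ are posterior averages of values in $U_i$. Hence $V^*_\mu(h_t)\le V^*_{\xi_i}(h_t)+2\rho$, $e_t\ge0$ and $0\le D_t+e_t\le2\rho$. In particular $x_t\le(y_t+D_t-2\rho)_+$. We claim that
$$x_t\le\frac{y_t^2+c_tD_t}{2\rho},\qquad\text{where }c_t:=y_t\,\mathbb 1[e_t<y_t\le2\rho].\tag3$$
If $y_t\le e_t$, then $x_t=0$. If $y_t>2\rho$, then $x_t\le y_t\le y_t^2/(2\rho)$. In the remaining case, apply the inequality $(y+u-2\rho)_+\le yu/(2\rho)$, valid for $y,u\in[0,2\rho]$, with $u=D_t+e_t\le D_t+y_t$. This proves (3).

The coefficient $c_t$ depends on $h_t$ but not on $\mu$. Replace it by zero once $\sum_{s\le t}y_s^2>B_0$, and write
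$$D_t=\big(V^\pi_{\xi_i}(h_t)-R_t\big)+\big(R_t-V^\pi_\mu(h_t)\big).$$
Apply Lemma 13 to the first part under $\xi_i$ and to the second under $\mu$. For each $T$, with probability at least $1-2\delta_1$,
$$\sum_{t<T}c_tD_t\le4\sqrt{H^3B_0\log(1/\delta_1)}\le4B_0.$$
By (3), $\sum_{t<T}x_t\le5B_0/(2\rho)\le B_1$ with probability at least $1-3\delta_1$. These sums increase with $T$. Let $T\to\infty$ and average over $i$. ∎

## 5 Lower Bound for Deterministic Policies

**Theorem 7.** *For all $\gamma,\delta\in(0,1)$ and $0<c<c_\gamma$ there are $N$ and $\rho_0>0$ such that*
$$\Lambda_{\rm det}(N,\rho,c\rho,\delta)=\infty\qquad\text{for all }0<\rho\le\rho_0.$$
*More precisely, there are $N$ balls of radius $\rho$, with two actions and binary rewards, that have the following property. For every deterministic policy they contain an environment in which, with probability greater than $\delta$, the errors have positive upper density.*

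At each step of the construction one random centre wants action $+1$ and the others want $-1$. Near the end of a block of time, refusing that centre is very costly for it, so the policy must comply. Compliance costs the others a little. This expected cost uses up part of every centre's tolerance, so one step earlier the policy must also comply with a more expensive demand. Going backwards, the demands grow until neither action is acceptable.

**Parameters.** Choose $G$ with $\max\{2,c-2\}<G<\min\{4,2H\}$, and put
$$s:=4-G\in(0,2),\qquad\theta:=\min\{\gamma s,\ 2-(1-\gamma)G\}>0.$$
Choose an integer $n\ge\max\{6H,4/\theta\}$ so large that $\zeta:=6H/n$ satisfies
$$G+2-3\zeta>c(1+2\zeta).\tag4$$
Let $N\ge n/(1-\delta)$, $\rho_0:=\zeta/(256H^2)$ and $\alpha:=\rho/(1+2\zeta)$. Define
$$x_0:=0,\qquad\beta_k:=\min\{2,s+x_k\},\qquad x_{k+1}:=\gamma\big(x_k+(1-1/n)\beta_k\big).$$
While $x_k<2-s$ we have
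$$x_{k+1}-x_k\ge\gamma s+(2\gamma-1)x_k-2/n\ge\theta/2.$$
The last step holds because the affine function $\gamma s+(2\gamma-1)x$ equals $\gamma s$ at $x=0$ and $2-(1-\gamma)G$ at $x=2-s$. So there is a first index $K$ with $\beta_K=2$. By construction,
$$4-\beta_k+x_k\ge G\quad(0\le k\le K),\qquad\beta_K+x_K\ge G.\tag5$$

**Environments.** The actions are $\pm1$ and the observations are $[N]$. Divide the times $t=0,1,\dots$ into blocks of length $K+1$. Within a block the *stage* counts down from $K$ to $0$. Write $\beta(h_t):=\beta_k$ when $t$ has stage $k$.

Each block has a *committee*, and the committees cycle through all $n$-element subsets of $[N]$. The observation $o_t$ is uniform on the committee of the block containing $t$, independently of the past and of $r_t$. Let $z(h)$ be the last observation in $h$. For the empty history, let it be any member of the first committee.

For a function $u(h,a)$ with $|u|\le8$, let $\langle u\rangle$ be the environment with these observations and with Bernoulli rewards of mean $\frac12+\alpha u(h,a)\in[\frac14,\frac34]$. Define
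$$W_u^\pi(h_t):=\mathbf E_{\langle0\rangle,\pi}\Big[\sum_{k\ge0}\gamma^ku(h_{t+k},a_{t+k+1})\ \Big|\ h_t\Big].$$
This is linear in $u$. By Lemma 14 and the choice of $\rho_0$,
$$\big|V^\pi_{\langle u\rangle}(h)-H/2-\alpha W^\pi_u(h)\big|\le\alpha\zeta/2.\tag6$$

**Centres.** Let $\nu_i:=\langle u_i\rangle$, where
$$u_i(h,a):=2a\,\mathbb 1[z(h)=i]-\beta(h)\,\mathbb 1[a=+1].$$
Let $\pi_i$ be the policy that maximises $u_i$ at each step.

| | $\pi_i(h)$ | loss in $u_i$ from the other action |
|---|---|---|
| $z(h)=i$ | $+1$ | $4-\beta(h)$ |
| $z(h)\ne i$ | $-1$ | $\beta(h)$ |

Actions affect neither observations nor stages. So $W^{\pi_i}_{u_i}-W^\pi_{u_i}$ is the expected discounted sum of the losses of $\pi$.

Fix a deterministic policy $\pi$. Call a history $h$ *$i$-bad* if
$$\pi(h)\ne\pi_i(h)\quad\text{and}\quad W^{\pi_i}_{u_i}(h)-W^\pi_{u_i}(h)\ge G.$$

**Lemma 8.** *Let $h$ begin a block with committee $S$, and let $z(h)\in S$. Some history in this block that is reachable from $h$ under $\pi$ is $i$-bad for some $i\in S$.*

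The next lemma makes the balls indistinguishable to $\pi$ and adds a further gap of nearly $2\rho$.

**Lemma 9.** *There are environments $\mu_{i,\omega}$ of the form $\langle u\rangle$, indexed by $i\in[N]$ and sequences $\omega=(\omega_0,\omega_1,\dots)$ in $[N]$, such that:*

1. *$d(\mu_{i,\omega},\nu_i)\le\rho$.*
2. *If $h_t$ is $i$-bad and $z(h_t)=\omega_t$, then $\operatorname{gap}^\pi_{\mu_{i,\omega}}(h_t)>c\rho$.*
3. *If the $\omega_t$ are independent and uniform, then the law $P$ of the history under $\pi$ does not depend on $i$.*

**Proof of Theorem 7.** Under $P$, each possible observation/reward pair has conditional probability at least $1/(4n)$. By Lemma 8, given its first history, a block with committee $S$ contains a history that is bad for some member of $S$ with probability at least $(4n)^{-K}$.

Let $I$ be the random set of $i$ whose bad times have positive upper density. Each committee recurs periodically, so by Lévy's lemma $I$ almost surely meets every $n$-element subset of $[N]$. Hence $|I|>N-n$, and some $i$ has
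$$P\{i\in I\}>1-n/N\ge\delta.$$

Run $\pi$ in $\mu_{i,\omega}$ with this $i$ and random $\omega$. In the construction below, $\omega_t$ first affects $r_{t+1}$, so it is independent of $(h_t,\omega_0,\dots,\omega_{t-1})$. By Lévy's lemma, almost surely on $\{i\in I\}$, a fraction $1/N$ of the $i$-bad times have $z(h_t)=\omega_t$. All of these are errors. By Fubini's theorem, some fixed $\omega$ gives errors of positive upper density with probability greater than $\delta$. The centres do not depend on $\pi$, so the theorem follows. ∎

**Proof of Lemma 8.** Suppose $\pi$ plays $+1$ at every reachable history of the block with stage below $k$. At stage $j<k$, each member of $S$ then has expected loss $(1-1/n)\beta_j$. Seen from any reachable history of stage $k$, these losses have expected discounted sum $x_k$. Losses after the block are non-negative.

If $\pi$ plays $-1$ at some reachable history in the block, take such a history $h'$ of smallest stage $k$, and let $i=z(h')$. The total loss for $i$ at $h'$ is at least $4-\beta_k+x_k$.

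Otherwise $\pi$ plays $+1$ throughout. Take any $i\in S\setminus\{z(h)\}$. The total loss for $i$ at $h$ is at least $\beta_K+x_K$.

In both cases the action differs from that of $\pi_i$, and by (5) the total loss is at least $G$. ∎

**Proof of Lemma 9.** Let $\mu_{i,\omega}:=\langle v\rangle$ with $v:=u_i+\phi+\psi+\chi$, where
$$\begin{aligned}
\phi(h_t,a)&:=\pi(h_t)-\gamma\,\mathbf E_{\langle0\rangle}[\pi(h_{t+1})\mid h_t,a],\\
\psi(h_t,a)&:=-2\pi(h_t)\,\mathbb 1[z(h_t)=i],\\
\chi(h_t,a)&:=-2\big(\mathbb 1[z(h_t)=\omega_t]-1/N\big)\,\mathbb 1[a=\pi(h_t)\ne\pi_i(h_t)].
\end{aligned}$$
Each of the four summands is at most $2$ in absolute value, so $|v|\le8$. The term $\phi$ is reward shaping, with the agent's own action as the potential.

*Part 3.* When $a=\pi(h_t)$, the term $\psi$ cancels the part of $u_i$ that depends on $i$. Since $\omega_t$ is independent of $h_t$, the term $\chi$ has conditional mean zero. The conditional mean of $v$ is therefore
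$$\phi(h_t,\pi(h_t))-\beta(h_t)\mathbb 1[\pi(h_t)=+1],$$
which does not involve $i$. It determines the conditional law of the next reward.

*Part 1.* Let $\pi'$ be any deterministic policy and $h$ any history. The sum defining $W^{\pi'}_\phi(h)$ telescopes to $\pi(h)$. Also $\pi(h)+\psi(h,a)=-\pi(h)\pi_i(h)$. A future observation equals any given index with probability at most $1/n$, so $\mathbf E|\psi+\chi|\le6/n$ at each future step. Hence
$$\Big|W_v^{\pi'}(h)-W_{u_i}^{\pi'}(h)+\pi(h)\pi_i(h)-\chi(h,\pi'(h))\Big|\le6\gamma H/n.$$
Since $6\gamma H/n+2/N\le\zeta$, the difference $W_v^{\pi'}(h_t)-W_{u_i}^{\pi'}(h_t)$ is within $\zeta$ of
$$\begin{cases}-1&\text{if }\pi(h_t)=\pi_i(h_t),\\-1&\text{if }\pi'(h_t)=\pi(h_t)\ne\pi_i(h_t)\text{ and }z(h_t)=\omega_t,\\+1&\text{otherwise.}\end{cases}\tag7$$
With (6), this gives $d(\mu_{i,\omega},\nu_i)\le\alpha(1+2\zeta)=\rho$.

*Part 2.* At such a history, (7) equals $+1$ for $\pi'=\pi_i$ and $-1$ for $\pi'=\pi$. So
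$$W^{\pi_i}_v(h_t)-W^\pi_v(h_t)\ge G+2-2\zeta.$$
By (6) the gap is at least $\alpha(G+2-3\zeta)$, which exceeds $c\rho$ by (4). ∎

By Lemma 11, for every finite $\Lambda$ these same $N$ balls contain a finite class on which no deterministic policy has sample-complexity at most $\Lambda$. The centres may be added to this class, and it is compact. Taking $c\in(4,c_\gamma)$ gives the counter-example to Theorem 6 of LHS.

## 6 Lower Bound for Stochastic Policies

A single construction gives both the threshold and the rate.

**Theorem 10.**

1. *For $0<c<4$ and $\delta\in(0,1)$ there is an $N$ such that $\Lambda_{\rm sto}(N,\rho,c\rho,\delta)=\infty$ for all $0<\rho\le H/96$.*
2. *If $\epsilon=4\rho+\eta\le10^{-4}H$, $\eta>0$, $N\ge2000\epsilon/\eta$ and $\delta\le1/2$, then*
$$\Lambda_{\rm sto}(N,\rho,\epsilon,\delta)\ge\frac{NH^3}{C\epsilon\eta}.$$

**Environments.** Let $\zeta\in(0,\epsilon/2]$, to be chosen later. Take an integer $M$ with $\gamma^MH\le\zeta$, and put
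$$\theta:=\frac{1+\gamma}{\sum_{k<M}\gamma^k}\le\frac4H,\qquad\omega^+:=\frac\epsilon2+\zeta,\qquad\omega^-:=\omega^+-2(\rho-\zeta)_+.$$
The actions are $[N]$. Time is divided into rounds. Round $l$ is either *loud*, with $\omega_l=\omega^+$, or *quiet*, with $\omega_l=\omega^-$.

In $\mu_{i,\omega}$ each round begins *live*. At a live step, with probability $\gamma$ the reward is $0$ and the round stays live. Otherwise the action $a$ just played *settles* the round, and the observation announces this. A coin is then tossed with mean
$$\tfrac12+\theta\omega_l\big(2\cdot\mathbb 1[a=i]-1\big).$$
Its outcome is the reward at this step and the next $M-1$ steps, after which a new round begins. In both parts of the theorem $\epsilon+2\rho\le H/16$, so all coins have means in $[\frac14,\frac34]$. The centre $\nu_i$ uses $(\omega^++\omega^-)/2$ in every round.

**Radius.** From a live history, let $J$ be the number of steps before the settling step. Then $\mathbf E\gamma^J=1/(1+\gamma)$. From any history, $\mu_{i,\omega}$ and $\nu_i$ agree until the next coin. That coin contributes at most $(\rho-\zeta)_+$ to the difference in value, and later rounds contribute at most $\gamma^MH\le\zeta$. If $\rho\le\zeta$ the two environments coincide. In either case $d(\mu_{i,\omega},\nu_i)\le\rho$.

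**Errors.** Fix a stochastic policy $\pi$. For a live history $h$, let
$$q_h(a):=(1+\gamma)\,\mathbf E\big[\gamma^J\mathbb 1[a\text{ settles the round}]\mid h\big].$$
This is a probability vector that depends only on $\pi$ and $h$. Call $h$ *$i$-bad* if $q_h(i)<\zeta/\epsilon$. Every live history is bad for all but at most $\epsilon/\zeta$ indices.

Actions do not affect the rules of later rounds, so the gap is at least the loss in the current round. At an $i$-bad history of a loud round of $\mu_{i,\omega}$, this loss is
$$2\omega^+(1-q_h(i))>2\omega^+-2\zeta=\epsilon.$$
Every such step is an error.

**Proof of Theorem 10.** *Part 1.* Let $\epsilon=c\rho$ and $\zeta=\min\{\epsilon/2,(4\rho-\epsilon)/8\}$. Then $\omega^-<0<\omega^+$. Make the rounds loud independently, with the probability for which $\mathbf E\omega_l=0$. The law of the history then does not depend on $i$.

On any path, at most $\epsilon/\zeta$ indices are bad at the start of only finitely many rounds. So for $N>\epsilon/(\zeta(1-\delta))$, which is a condition on $c$ and $\delta$ alone, some $i$ is bad at the start of infinitely many rounds with probability greater than $\delta$. The loudness of a round is independent of its past. By Lévy's lemma, infinitely many of these rounds are loud. Fubini's theorem now gives a fixed $\omega$.

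*Part 2.* Let $\zeta=\eta/2$, so that $0<\omega^-\le2\eta$. Make the rounds loud independently with probability $p:=\eta/\epsilon$. Then $\bar\omega:=\mathbf E\omega_l\le3\eta$. Put
$$T:=\Big\lfloor\frac{NH^2}{2\cdot10^5\eta^2}\Big\rfloor,\qquad n:=\lceil H\rceil.$$
The hypotheses give $T\ge pT\ge10^5$.

Let $P_i$ be the law of the first $T$ rounds under $\mu_{i,\omega}$, averaged over $\omega$. Let $P_0$ be the law when every coin has mean $\frac12-\theta\bar\omega$. These differ only in rounds settled by $i$, where the two coins have relative entropy at most $22(\theta\bar\omega)^2$. By the chain rule, $\sum_i\mathrm{KL}(P_0\|P_i)\le22T(12\eta/H)^2$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_i\|P_0-P_i\|_{\rm TV}\le0.1.\tag8$$

Let $A_l$ be the number of live steps in round $l$, capped at $n$. Let $B_l^i$ count the $i$-bad steps among the first $A_l$. The $A_l$ are independent, with mean $\sum_{k<n}\gamma^k\ge0.3n$. By Chebyshev's inequality, $\sum_{l\le T}A_l\ge0.2Tn$ with probability at least $0.99$.

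Also $\sum_i(A_l-B_l^i)\le n\epsilon/\zeta\le nN/1000$. So for uniform $i$, Markov's inequality gives $\sum_{l\le T}(A_l-B_l^i)\le0.1Tn$ with $P_0$-probability at least $0.99$. Combining these two facts with (8), some $i$ satisfies
$$P_i\Big\{\sum_{l\le T}B_l^i\ge0.1Tn\Big\}\ge0.88.$$

The loudness of round $l$ is independent of everything before its coin, including $B_l^i$. Hence $\sum_{l\le T}(\mathbb 1[l\text{ loud}]-p)B_l^i$ is a sum of martingale differences with variance at most $pTn^2$. It falls below $-0.05pTn$ with probability at most $400/(pT)\le0.01$. With probability at least $0.87$, therefore,
$$L\ge0.05\,pTn\ge\frac{NH^3}{C\epsilon\eta}.$$
Again some fixed $\omega$ achieves this probability. ∎

## 7 Conclusions

**Summary.** A cover of radius $\rho$ yields a sample-complexity bound at accuracies above $c_\gamma\rho$ for deterministic policies and above $4\rho$ for stochastic ones. Neither factor can be lowered. For $\gamma\ge1/2$ the best deterministic factor is attained by MERL's simple rule of exploiting the first surviving model. For stochastic policies, the upper and lower bounds above the threshold agree up to logarithmic factors in the range of Theorem 10.

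**Running time.** Algorithm 1 needs $N^2$ policy evaluations per step, together with the optimal policies of the centres. The policy of Theorem 5 comes from separation and compactness arguments, and we have no efficient implementation of it.

**Future work.** We have not determined the behaviour exactly at the thresholds, or the rate at which $\Lambda_{\rm det}$ grows as $\epsilon$ decreases to $c_\gamma\rho$. In both constructions $N$ grows as the threshold is approached, so the best factors for a fixed $N$ may be smaller. Theorem 10 uses $N$ actions, and the stochastic factor for a fixed action set remains open.

## A Technical Results

**Lemma 11.** *Fix $\Lambda<\infty$. If every finite subclass of $\mathcal M$ admits a deterministic policy with sample-complexity at most $\Lambda$, then so does $\mathcal M$. The same holds for stochastic policies.*

**Proof.** Both policy spaces are compact in the product topology. For fixed $\mu$ and $h$, the probability $P_{\mu,\pi}(h)$ is continuous in $\pi$. So is $V^\pi_\mu(h)$, by discounting. Therefore
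$$P_{\mu,\pi}\{L>\Lambda\}=\sup_T\sum_{h_T}P_{\mu,\pi}(h_T)\,\mathbb 1[\text{more than }\Lambda\text{ prefixes of }h_T\text{ have gap}>\epsilon]$$
is lower semicontinuous in $\pi$. The sets $\{\pi:P_{\mu,\pi}\{L>\Lambda\}\le\delta\}$ are thus closed. They have the finite intersection property, so they have a common point. ∎

The next lemma is the classical energy inequality for increasing processes.

**Lemma 12.** *Let $(\mathcal F_t)$ be a filtration, and let $Y_t\ge0$ be random variables, not necessarily adapted, with $\sum_tY_t\le B$. Then $\sum_t\mathbf E[Y_t\mid\mathcal F_t]\le2B\log(2/\delta)$ with probability at least $1-\delta$.*

**Proof.** Put $a_t=\mathbf E[Y_t\mid\mathcal F_t]$ and $A=\sum_ta_t$. For each $s$ we have $\mathbf E[\sum_{t\ge s}a_t\mid\mathcal F_s]\le B$. Summing out the last index repeatedly gives
$$\mathbf EA^k\le k!\sum_{t_1\le\dots\le t_k}\mathbf E[a_{t_1}\cdots a_{t_k}]\le k!\,B^k.$$
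So $\mathbf Ee^{A/(2B)}\le2$, and Markov's inequality finishes the proof. ∎

**Lemma 13.** *Let $c_t$ be functions of $h_t$ with $\sum_tc_t^2\le B$. For all $\nu$, $\pi$ and $T$, with $P_{\nu,\pi}$-probability at least $1-\delta$,*
$$\Sigma:=\sum_{t<T}c_t\big(R_t-V^\pi_\nu(h_t)\big)\le2\sqrt{H^3B\log(1/\delta)}.$$

**Proof.** Let $n=\lceil H\rceil\le2H$, so that $\gamma^n\le1/2$. Write $R_t-V^\pi_\nu(h_t)=\sum_{q\ge0}M_{t,q}$, where
$$M_{t,q}:=\mathbf E[R_t\mid h_{t+(q+1)n}]-\mathbf E[R_t\mid h_{t+qn}].$$
Given $h_{t+qn}$, this has mean zero and range at most $2^{-q}H$. For each $q$, each residue $l$ modulo $n$ and each $\kappa>0$, Hoeffding's lemma gives
$$\mathbf E\exp\sum_{t<T,\ t\equiv l}\Big(\kappa c_tM_{t,q}-\kappa^2c_t^24^{-q}H^2/8\Big)\le1.$$
For $u>0$ take $\kappa=un2^{q+1}$, and average the exponents over $(q,l)$ with weights $2^{-q-1}/n$. By convexity,
$$\mathbf Ee^{u\Sigma}\le e^{u^2nH^2B/2}\le e^{u^2H^3B}.$$
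The claim is the resulting Chernoff bound. ∎

**Lemma 14.** *In the setting of Section 5, $|V^\pi_{\langle u\rangle}(h)-H/2-\alpha W_u^\pi(h)|\le128\alpha^2H^2$.*

**Proof.** The quantity $V^\pi_{\langle u\rangle}(h)-H/2$ is the expected discounted sum of $\alpha u$ under $\langle u\rangle$, and $\alpha W^\pi_u(h)$ is the same expectation under $\langle0\rangle$. The laws of the next $k$ steps in the two environments differ by at most $8\alpha k$ in total variation, and $\alpha u$ has range at most $16\alpha$. The difference is therefore at most $128\alpha^2\sum_kk\gamma^k\le128\alpha^2H^2$. ∎

## B Table of Notation

| Symbol | Meaning |
|---|---|
| $N$, $\rho$ | number and radius of the balls |
| $\epsilon$, $\delta$ | accuracy and failure probability |
| $\eta$ | slack of Algorithm 1; the margin $\epsilon-4\rho$ in Sections 4 and 6 |
| $\gamma$, $H$ | discount factor and $1/(1-\gamma)$ |
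| $c_\gamma$ | $2+\min\{4,2H\}$ |
| $d$ | value pseudo-metric |
| $\mu$, $\nu_i$, $\xi_i$ | true environment, centre and Bayes mixture |
| $\operatorname{gap}^\pi_\nu(h)$ | $V^*_\nu(h)-V^\pi_\nu(h)$ |
| $L$ | number of errors |
| $\Lambda_{\rm det}$, $\Lambda_{\rm sto}$ | minimax sample-complexities |
| $\langle u\rangle$, $W^\pi_u$ | environment with mean reward $\frac12+\alpha u$, and its linearised value |
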